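# A Short Convergence Proof for QuAsyncFL with a Corrected Mixing Weight and Aligned Client Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—QuAsyncFL is an asynchronous federated learning method in which the server mixes quantized client models into a global model. Its convergence theorem, due to Liu et al., bounds a normalized sum of squared gradients with leading order $H^{-2}$, where $H$ is the minimum number of local steps. We prove this bound by one descent inequality and one counting argument, for smooth losses with bounded gradients and iterates. Neither convexity nor a bound on the delays is needed. We depart from the original in two ways. The mixing weight is $H^{-2}$ instead of $H^{-1}$, and the gradient of the arriving client must be aligned, in expectation, with the global gradient. Alignment holds for arrivals sampled in proportion to data size, and for any order when the clients share one loss. Counterexamples show that the bound is false if either change is omitted, and that the order $H^{-2}$ is attained.**

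***Index Terms*—Asynchronous Federated Learning, Quantization, Convergence Analysis, Staleness, Artificial Intelligence of Things**

## I. Introduction

Federated learning lets the devices of an Artificial Intelligence of Things (AIoT) network train a common model while keeping their data. Such devices run at different speeds and have little bandwidth. QuAsyncFL, proposed by Liu, Huang, Yang, Huang, and Shu [1], addresses both constraints by combining the asynchronous server of FedAsync [2] with an unbiased quantizer [3].

The main result of [1] is its Theorem 2, which asserts that

$$
\begin{aligned}
\mathcal M&:=\frac{1}{\sum_{k=0}^{K}H_k}\sum_{k=1}^{K}E\|\nabla F(\mathbf w_k)\|^2\\
&\le O\Big(\frac{\delta}{\epsilon H^2}\Big)+O\Big(\frac{1}{\epsilon H^3}\Big)+O\Big(\frac{\delta^3}{\epsilon H^4}\Big)+O\Big(\frac{1}{\epsilon H^5}\Big)+O\Big(\frac{\delta}{\epsilon H^6}\Big).
\end{aligned}\tag{1}
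$$

Here $F$ is the global loss and $\mathbf w_k$ is the global model after round $k$. The numbers $H_k\in[H,H_{max}]$ count local steps, with $H=H_{min}$ and $\delta=H_{max}/H$. Finally, $\epsilon=nD_{max}/D$, where $n$ of the $N$ clients take part in a round and $D_{max}/D$ is the largest share of the data held by one client. The statement leaves the parameters open. Its proof takes $K=H^4$ rounds, learning rate $\eta=H^{-2}$, and mixing weight $\alpha=H^{-1}$.

The theorem cannot be proved exactly in that form. It is false for this value of $\alpha$, and it is false for every $\alpha$ if the arrival order is unrestricted. We therefore change $\alpha$ and add a condition on arrivals, while keeping the algorithm, $K$, $\eta$, and inequality (1). Our contributions are the following.

- We prove (1) for $\alpha=H^{-2}$ under smoothness, bounded gradients and iterates, and an alignment condition. The proof (Appendices A and B) takes about a page, uses no result of [1], and gives explicit constants.
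- We show that a balanced deterministic schedule can replace the alignment condition.
- We show that $\alpha=O(H^{-2})$ is necessary for this learning rate, that some condition on arrivals is necessary, and that the leading order in $H$ cannot be improved for our parameters.

Section II fixes the model, and Section III states the convergence results. Section IV gives the counterexamples. Section V discusses earlier work, and Section VI concludes. The proofs are in the appendices.

## II. System Model

This section describes the network, the training procedure, and the quantizer. All norms are Euclidean.

### A. Network and Objective

A server is connected to $N$ clients. Client $i$ has $D_i$ samples and a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is

$$F=\sum_{i=1}^N p_iF_i,\qquad p_i=\frac{D_i}{D},\qquad D=\sum_{i=1}^N D_i.\tag{2}$$

### B. Asynchronous Federated Learning

The initial model $\mathbf w_0$ and the step counts $H_k$ are fixed. In round $k=1,\dots,K$, the server receives an upload from a client $i_k$ that started from an earlier model $\mathbf w_{\tau_k}$, where $0\le\tau_k\le k-1$. This client has computed

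$$\mathbf x_{k,0}=\mathbf w_{\tau_k},\qquad \mathbf x_{k,h+1}=\mathbf x_{k,h}-\eta\,\mathbf g_{k,h},\qquad \mathbf y_k=\mathbf x_{k,H_k}.\tag{3}$$

Given the earlier rounds, the pair $(i_k,\tau_k)$, and the earlier local steps, the vector $\mathbf g_{k,h}$ has mean

$$\nabla F_{i_k}(\mathbf x_{k,h})+\mu(\mathbf x_{k,h}-\mathbf x_{k,0}),$$

where $\mu\ge0$ is the regularization weight. This covers both exact and sampled gradients. The server then sets

$$\mathbf w_k=(1-\alpha)\mathbf w_{k-1}+\alpha Q(\mathbf y_k),\qquad 0<\alpha<1.\tag{4}$$

A client downloads a new model only after its previous upload has been aggregated. Thus, if $k<l$ and $i_k=i_l$, then $\tau_l\ge k$. The delays are otherwise arbitrary.

### C. Model Quantization

The quantizer $Q$ uses fresh randomness and satisfies

$$E\,Q(\mathbf y)=\mathbf y,\qquad E\|Q(\mathbf y)-\mathbf y\|^2\le m\|\mathbf y\|^2.\tag{5}$$

The analysis in [1] rests on these properties. Its printed formula (2) omits a normalization and is biased as written. It can be read as either of the following quantizers from [3], and our results cover both.

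*Natural compression* rounds each coordinate, without bias, to an adjacent signed power of two. For $t\in[a,2a]$ the variance is $(t-a)(2a-t)=t^2/8-(3t-4a)^2/8$, so $m=1/8$.

*Natural dithering* rounds each $t_j=|y_j|/\|\mathbf y\|$, without bias, to an adjacent level among $0,b,2b,4b,\dots,1$, where $b=2^{1-s}$. It then restores the sign and the norm. On $[0,b]$ the variance is at most $\min\{bt_j,b^2\}$. Summing over $j$ gives $m=1/8+\min\{b\sqrt d,\,b^2d\}$, the value used in [1].

## III. QuAsyncFL Analysis

This section lists the assumptions and then states the convergence results.

### A. Smoothness and Boundedness

*Assumption 1:* Each $\nabla F_i$ is $\rho$-Lipschitz.

*Assumption 2:* We have $\|\nabla F_i\|\le V$ on $\mathbb R^d$. Along the run, $E\|\mathbf g_{k,h}\|\le V$, $E\|\mathbf w_k\|^2\le W^2$, and $E\|\mathbf y_k\|^2\le W^2$.

These are weaker forms of the hypotheses of [1]. That paper also assumes convexity, and it bounds the regularized gradients on all of $\mathbb R^d$, which is possible only if $\mu=0$. Its constants $w_m$ and $w_{im}$ are the largest norms of the iterates and are absorbed into $O(\cdot)$. Our $W$ replaces them.

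### B. Client Arrivals

Put $\varphi_k=\langle\nabla F(\mathbf w_{k-1}),\nabla F_{i_k}(\mathbf w_{k-1})\rangle$.

*Assumption 3 (alignment):* There is $c>0$ such that, for every $k$,

$$E\varphi_k\ge c\,E\|\nabla F(\mathbf w_{k-1})\|^2.\tag{6}$$

This holds with equality and $c=1$ in two standard cases:

- Given the earlier rounds, $i_k=i$ with probability $p_i$. The losses may then differ arbitrarily.
- All $F_i$ are equal. The arrival order may then be arbitrary.

An inequality of this type, with $c=\epsilon$, is used but not proved in [1]. Equation (16) there bounds the inner product from above, and equation (18) there applies that estimate as a lower bound.

### C. Convergence Analysis

Write $S=\sum_{k=1}^KH_k$ and $R=\sqrt{4+m}\,W$. The first result needs no condition on arrivals.

*Theorem 1:* Under Assumptions 1 and 2, for all $\alpha\in(0,1)$, $\eta>0$, and $K\ge1$,

$$
\frac1S\sum_{k=1}^KH_kE\varphi_k\le\frac{2VW}{\alpha\eta KH}+\frac{\alpha}{\eta H}\Big(NVR+\frac{\rho R^2}{2}\Big)+\alpha\delta\rho NVR+\frac{\rho+\mu}{2}V^2\eta H_{max}.\tag{7}
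$$

*Proof:* See Appendix A. ■

The ratio $\alpha/(\eta H)$ in (7) determines the mixing weight. It equals $1$ for the parameters of [1], and it equals $1/H$ for

$$K=H^4,\qquad \eta=H^{-2},\qquad \alpha=H^{-2},\qquad H\ge2.\tag{8}$$

*Theorem 2:* Under Assumptions 1–3 and the choice (8),

$$\mathcal M\le\frac{C\delta}{cH^2}+\frac{V^2}{H^5},\qquad C=2VW+(1+\rho)NVR+\frac{\rho R^2+(\rho+\mu)V^2}{2}.\tag{9}$$

In particular, (1) holds whenever $c\ge\min\{1,\epsilon\}$, with constants depending only on $N,\rho,\mu,m,V,W$. This includes both cases of Section III-B and the case $c=\epsilon$.

*Proof:* See Appendix B. ■

A deterministic schedule, such as round robin, may violate (6) in individual rounds. It is enough that the schedule be balanced over short blocks.

*Corollary 1:* Suppose that Assumptions 1 and 2 and the choice (8) hold, and that the arrival order is deterministic. Suppose the rounds split into consecutive blocks of length at most $L$. In every block except possibly the last, let each client $i$ perform the fraction $p_i$ of the local steps. Then (9) holds with $c=1$ and with $C$ replaced by $C+L(4\rho VR+2V^2)$.

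*Proof:* See Appendix C. ■

## IV. Performance Evaluation

This section evaluates the method analytically on small examples. Each uses exact gradients and $H_k=H$, so $\delta=1$. The losses are built from

$$f(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1.\end{cases}$$

They are convex, and their gradients are $1$-Lipschitz and bounded by $1$. Except in Proposition 2, we take $d=1$, natural compression, and any $\mu\ge0$ with $\eta(1+\mu)\le1$. All models then stay in $[1,2]$, so Assumptions 1 and 2 hold with $\rho=V=1$ and $W=2$. For $\mu=0$, the hypotheses of [1] hold to the letter.

### A. Choice of the Mixing Weight

*Proposition 1:* Take one client with $F(w)=f(w-3/2)$, and let $w_0=1$ and $\eta=H^{-2}$. For every $\alpha\in(0,1)$ and $K\ge1$,

$$\mathcal M\ge\frac{\alpha}{8(\alpha H+2)}.\tag{10}$$

*Proof:* See Appendix D. ■

Here $\epsilon=c=1$, so (1) claims that $\mathcal M=O(H^{-2})$. By (10), this forces $\alpha=O(H^{-2})$. For $\alpha=H^{-1}$ we get $\mathcal M\ge1/(24H)$, which contradicts (1). For $\alpha=H^{-2}$ we get $\mathcal M\ge1/(24H^2)$, so the order in Theorem 2 is sharp.

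The discrepancy with [1] arises between its equations (21) and (22). There the error of one round is divided by $K$ without first being summed over the $K$ rounds.

The other reading of the quantizer does not restore the rate.

*Proposition 2:* Let $d=2$, let $Q$ be natural dithering with any fixed $s$, and let $\mu=0$. Take one client with $F(\mathbf w)=f(\|\mathbf w-\mathbf u\|)$ and $\mathbf w_0=\mathbf u=(1,1)$. For $K=H^4$, $\eta=H^{-2}$, and $\alpha=H^{-1}$, we have $\mathcal M=\Omega(1/H)$ as $H\to\infty$.

*Proof:* See Appendix D. ■

### B. Performance under Different Arrival Orders

*Proposition 3:*

(a) Take two clients with equal data sizes and $F_i(w)=f(w-i)$. Let $\tau_k=k-1$. In each round, independently, let client 1 arrive with probability $q$ and client 2 otherwise. If $w_0=2-q$, then $\mathcal M\ge(q-1/2)^2/(2H)$ for all $\alpha$ and $K$.

(b) Under (8), take $N=K$ clients with the common loss $f(w-3/2)$, one of which holds half of the data. Let each client upload once, having started from $w_0=1$. Then $\epsilon\ge1/2$ and $\mathcal M\ge1/(32H)$.

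*Proof:* See Appendix D. ■

By (a) with $q\ne1/2$, Assumption 3 cannot simply be dropped. By (b), the constants in (1) must depend on $N$ when the delays are unrestricted.

## V. Related Work

We group the earlier work into three areas.

**Asynchronous Federated Learning.** The update (3)–(4) without quantization is FedAsync, due to Xie, Koyejo, and Gupta [2]. Their proof assumes bounded delays and follows a regularized loss through every local step. The argument in [1], which is the only earlier one for (1) that we know, has the same structure. Our proof applies smoothness only to the server step and treats all local work as one perturbed gradient.

The count in (12) adapts the observation of Koloskova, Stich, and Jaggi [4] that the average delay is controlled by the number of active workers. Mishchenko et al. [5] obtained related bounds concurrently. The bias caused by unequal participation, seen in Proposition 3(a), is well known [6], [7].

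**Model Quantization.** Khaled and Richtárik [8] analyzed gradient descent with compressed iterates and obtained convergence to a neighborhood of the optimum. Chraibi et al. [9] added a mixing step. In the synchronous, strongly convex case, Shulgin and Richtárik [10] viewed the mixed step as an unbiased gradient step and bounded the squared radius of the neighborhood in proportion to the mixing weight. The same mechanism underlies (7) and Proposition 1.

QuAFL [11] and QAFeL [12] also combine asynchrony with quantization. They use a position-aware quantizer and a hidden state, respectively, whereas we keep the algorithm of [1].

**Gradient Methods with Errors.** Summing a smoothness inequality to bound the average squared gradient is a standard technique [13]. Conditions like (6) are classical [14], and one appears inside the proof in [2]. We claim none of these tools as new. Our contribution is to combine them into a short, valid proof of (1) and to show where the original formulation fails.

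## VI. Conclusion and Future Work

**Conclusion.** For smooth losses with bounded gradients and iterates, QuAsyncFL satisfies (1) when $\alpha=H^{-2}$ and the arrivals are aligned or balanced. The proof needs only a bound on the server step, a count of missed steps, and one descent inequality.

**Limitations and Future Work.** The result is a corrected form of Theorem 2 of [1], since the uncorrected form is false. As in [1], the size of the iterates enters the constant, and we do not bound it in advance. The best dependence on $N$ and $\delta$ is not determined here.

## Appendix A: Proof of Theorem 1

*Server step.* By (4), $\mathbf w_k-\mathbf w_{k-1}=\alpha(Q(\mathbf y_k)-\mathbf w_{k-1})$. The rounding error has conditional mean zero, so

$$E\|\mathbf w_k-\mathbf w_{k-1}\|^2=\alpha^2\big(E\|\mathbf y_k-\mathbf w_{k-1}\|^2+E\|Q(\mathbf y_k)-\mathbf y_k\|^2\big)\le\alpha^2R^2.\tag{11}$$

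*Staleness.* Put $s_k=\|\mathbf w_{\tau_k}-\mathbf w_{k-1}\|$, so that $s_k\le\sum_{\tau_k<j<k}\|\mathbf w_j-\mathbf w_{j-1}\|$. For a given $j$, each client has at most one upload $k$ with $\tau_k<j<k$, because its later uploads start from a model of index at least $k$. Hence

$$\sum_{k=1}^KEs_k\le N\sum_{j=1}^KE\|\mathbf w_j-\mathbf w_{j-1}\|\le NK\alpha R.\tag{12}$$

*Descent.* In $E\langle\nabla F(\mathbf w_{k-1}),Q(\mathbf y_k)-\mathbf w_{k-1}\rangle$, we may replace $Q(\mathbf y_k)$ by $\mathbf y_k=\mathbf w_{\tau_k}-\eta\sum_h\mathbf g_{k,h}$, and then each $\mathbf g_{k,h}$ by its conditional mean. The second argument becomes $-\eta H_k\nabla F_{i_k}(\mathbf w_{k-1})+\mathbf e_k$, where

$$\mathbf e_k=\mathbf w_{\tau_k}-\mathbf w_{k-1}-\eta\sum_{h=0}^{H_k-1}\big[\nabla F_{i_k}(\mathbf x_{k,h})-\nabla F_{i_k}(\mathbf w_{k-1})+\mu(\mathbf x_{k,h}-\mathbf x_{k,0})\big].$$

Each bracket has norm at most $\rho s_k+(\rho+\mu)\|\mathbf x_{k,h}-\mathbf x_{k,0}\|$, and $E\|\mathbf x_{k,h}-\mathbf x_{k,0}\|\le h\eta V$. Therefore

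$$E\|\mathbf e_k\|\le(1+\rho\eta H_{max})Es_k+\tfrac12(\rho+\mu)\eta^2VH_{max}H_k.\tag{13}$$

Since $\nabla F$ is $\rho$-Lipschitz and bounded by $V$, (11) gives

$$EF(\mathbf w_k)\le EF(\mathbf w_{k-1})-\alpha\eta H_kE\varphi_k+\alpha V\,E\|\mathbf e_k\|+\tfrac12\rho\alpha^2R^2.$$

Sum over $k$, and use (12), (13), and $F(\mathbf w_0)-EF(\mathbf w_K)\le2VW$. This yields

$$
\alpha\eta\sum_{k=1}^KH_kE\varphi_k\le2VW+\alpha^2K\Big[(1+\rho\eta H_{max})NVR+\frac{\rho R^2}{2}\Big]+\frac{\rho+\mu}{2}\alpha\eta^2V^2H_{max}S.
$$

Dividing by $\alpha\eta S$ and using $S\ge KH$ proves (7). ■

*Remark:* As in Algorithm 1 of [1], each round above uses one upload. The proof also covers a fixed convex combination of $n$ uploads from distinct clients, each made after $H_k$ steps. One replaces $\varphi_k$, $\mathbf e_k$, and $s_k$ by their weighted averages. The bound in (11) follows from convexity of the squared norm, and the count in (12) is unchanged.

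## Appendix B: Proof of Theorem 2

Under (8), the right side of (7) is at most $C\delta/H$. By (6), the left side is at least $(cH/S)\sum_{k=0}^{K-1}E\|\nabla F(\mathbf w_k)\|^2$. Add the term $E\|\nabla F(\mathbf w_K)\|^2\le V^2$ and use $\sum_{k=0}^KH_k\ge S\ge H^5$ to obtain (9).

If $c\ge\min\{1,\epsilon\}$, then both $1/c$ and $1$ are at most $\max\{1,\epsilon\}/\epsilon\le N/\epsilon$. The two terms of (9) are then bounded by the first and fourth terms of (1). ■

## Appendix C: Proof of Corollary 1

Let $\psi_i=\langle\nabla F,\nabla F_i-\nabla F\rangle$. Then $\sum_ip_i\psi_i=0$, $|\psi_i|\le2V^2$, and $\psi_i$ is $4\rho V$-Lipschitz.

Let $\bar{\mathbf w}$ be the global model just before a balanced block. The sum of $H_k\psi_{i_k}(\bar{\mathbf w})$ over that block is zero, and (11) gives $E\|\mathbf w_{k-1}-\bar{\mathbf w}\|\le L\alpha R$ within it. The last block contains at most $LH_{max}$ local steps. Thus

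$$\frac1S\sum_{k=1}^KH_kE\psi_{i_k}(\mathbf w_{k-1})\ge-4\rho VL\alpha R-\frac{2V^2L\delta}{K}\ge-L(4\rho VR+2V^2)\frac{\delta}{H}.$$

Substitute $\varphi_k=\|\nabla F(\mathbf w_{k-1})\|^2+\psi_{i_k}(\mathbf w_{k-1})$ in (7), and finish as in Appendix B. ■

## Appendix D: Proofs of Propositions 1–3

For the loss $f(w-a)$ with $a,x_0\in[1,2]$, a local step is the convex combination $x_{h+1}=(1-\eta-\eta\mu)x_h+\eta a+\eta\mu x_0$. By induction, the $h$th gradient is $(1-\eta-\eta\mu)^h(x_0-a)$, and

$$y=(1-\gamma)x_0+\gamma a,\qquad\gamma=\eta\sum_{h=0}^{H-1}(1-\eta-\eta\mu)^h\in[0,\min\{1,\eta H\}].\tag{14}$$

Natural compression sends $y$ to $1$ or $2$, so all models stay in $[1,2]$. In Propositions 1 and 3, $F'(w)=w-3/2$ on this interval. Put $v_k=E(w_k-3/2)^2$. Then $\mathcal M\ge\min_kv_k/(2H)$.

*Proposition 1.* With one client, $\tau_k=k-1$. The variable $Q(y_k)-3/2$ has square $1/4$ and conditional mean $(1-\gamma)(w_{k-1}-3/2)$. Squaring (4) after subtracting $3/2$ gives

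$$v_k=(1-\theta)v_{k-1}+\frac{\alpha^2}{4},\qquad\theta=\alpha^2+2\alpha(1-\alpha)\gamma\in[\alpha^2,1].$$

Since $v_0=1/4\ge\alpha^2/(4\theta)$, induction gives $v_k\ge\alpha^2/(4\theta)\ge\alpha/(4(\alpha+2/H))$. This proves (10). ■

*Proposition 2.* We have $\|Q(\mathbf y)\|\le\sqrt2\|\mathbf y\|$. The number $1/\sqrt2$ lies strictly between two quantization levels. Hence there are $\sigma>0$ and $0<r\le\min\{\sigma,1\}/2$ such that $E\|Q(\mathbf y)-\mathbf y\|^2\ge\sigma^2$ whenever $\|\mathbf y-\mathbf u\|\le r$.

Write $z=\|\mathbf w_{k-1}-\mathbf u\|$. The local steps move along the segment toward $\mathbf u$, by at most $\eta H\min\{z,1\}=\alpha\min\{z,1\}$ in total. So the step $\mathbf w_k-\mathbf w_{k-1}$ has norm $O(\alpha(1+z))$, and its conditional mean has norm at most $\alpha^2\min\{z,1\}$.

Fix a smooth $\Phi\ge0$ that equals $\|\mathbf w-\mathbf u\|^2$ within distance $1$ of $\mathbf u$ and is constant beyond distance $2$. For large $H$, the conditional mean of $\Phi(\mathbf w_k)-\Phi(\mathbf w_{k-1})$ behaves as follows.

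- If $z\le r$, both points lie within distance $1$ of $\mathbf u$, and the mean is at least $\alpha^2(\sigma^2-2r^2)\ge\alpha^2\sigma^2/2$.
- If $r<z\le3$, Taylor's theorem bounds it below by $-C_0\alpha^2$, with $C_0\ge0$ independent of $H$.
- If $z>3$, both points lie beyond distance $2$, and it is zero.

Let $P$ be the average of $\Pr(\|\mathbf w_{k-1}-\mathbf u\|>r)$ over $k=1,\dots,K$. Summing over $k$ gives

$$\max\Phi\ge\alpha^2K\big[\sigma^2/2-(\sigma^2/2+C_0)P\big].$$

Since $\alpha^2K=H^2\to\infty$, $P$ stays bounded away from zero. Also $\mathbf w_0=\mathbf u$, and $\|\nabla F\|\ge r$ beyond distance $r$. Therefore $\mathcal M\ge r^2P/(2H)=\Omega(1/H)$. ■

*Proposition 3.* In (a), $Ei_k=2-q$, so (4) and (14) give $Ew_k=2-q$ for all $k$. Jensen's inequality yields $v_k\ge(q-1/2)^2$.

In (b), every upload has mean $1+\gamma/2\le1+1/(2H)\le5/4$. Hence $Ew_k\le5/4$ and $v_k\ge1/16$. ■
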